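# A Short Convergence Proof for the Decentralized Power Method with Non-Ideal Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the convergence theorem of Penna and Stańczak for the decentralized power method (DPM) with consensus errors. The theorem needs one correction: as printed it is false, because the errors can cancel the dominant component of the starting vector. Instead of being nonzero, this component must avoid an explicit subset of the complex plane, determined by the errors. Under the original error bound the set has zero area. It has at most one point if the second eigenvalue exceeds 1, and it equals $\{0\}$ for exact consensus. The corrected theorem is first derived from one scalar identity and one scalar inequality, under a weaker error bound than the original. Then, the correction is shown to be optimal in a precise sense. Finally, we exhibit a linear consensus scheme for which the printed statement fails at every admissible starting vector.

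**Index Terms:** Average consensus, power method, error analysis.

## I. Motivation and Related Work

Eigenvalue-based signal detection requires the largest eigenvalue of a sample covariance matrix whose data may be spread over a sensor network. The DPM estimates this eigenvalue without a fusion center, by carrying out each matrix-vector product through average consensus (AC). Since AC is generally inexact, every iteration adds an error, and one needs to know when the iterates still align with the dominant eigenvector.

The main convergence theorem of Penna and Stańczak [1, Prop. 5] addresses this question. Its proof expands all errors in an eigenbasis and bounds a ratio of sums, with two cases for the numerator and two for the denominator. The argument for the denominator is invalid, and the printed statement has a $2\times2$ counterexample (see Section II). We therefore cannot prove that statement literally. We prove it with a corrected condition on the starting vector, keeping the conclusion and allowing every error sequence allowed in [1]. All references to [1] concern its arXiv version.

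The closest earlier argument is that of Hardt and Price [2, Lemma 2.3 and Thm. 2.4] for the noisy power method; see also [3]. Like them, we use the classical splitting of an iterate into its dominant component and the orthogonal remainder [4]. Once the dominant component is bounded below, convergence could also be deduced from a complex version of their lemma. Our treatment differs in two respects:

*(i)* They bound the ratio of the two components through a fractional recursion with two noise thresholds. We compute the dominant component exactly, so that only a linear inequality remains.

*(ii)* They exclude cancellation by a smallness assumption at every step. We identify the starting values at which it occurs and show that they form a null set. The device used for this is the covering argument of the first Borel–Cantelli lemma.

Other related works are [5]–[7]. Aguié, Even and Massoulié [5] extend the guarantees of [2] to an accelerated iteration, and show by example that noise along the dominant eigenspace can prevent convergence. Stewart [6] studies the power method when the errors are written as perturbations of the matrix. Suleiman, Pesavento and Zoubir [7] show that a fixed linear AC scheme turns the DPM into the exact power method for a different matrix, an observation that we use in Section V.

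Section II states the problem, and Section III derives the error model. The proof and the optimality result are in Section IV. Section V treats linear consensus, and Section VI concludes.

## II. Problem Statement

Each of $K\ge2$ nodes holds a vector $\mathbf y[k]\in\mathbb C^N$ of samples. Let $\mathbf Y\in\mathbb C^{K\times N}$ have rows $\mathbf y[k]^T$, and let $\mathbf R\triangleq\frac1N\mathbf Y\mathbf Y^H$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_K\ge0$ and orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_K$. The symbol $\|\cdot\|$ denotes the Euclidean norm.

As shown in Section III, the DPM iterates satisfy

$$
\mathbf v_{(j)}=\mathbf R\mathbf v_{(j-1)}+\mathbf d_{(j)},\qquad j\ge1, \tag{1}
$$

where $\mathbf v_{(0)}\in\mathbb C^K$ is the starting vector and $\mathbf d_{(j)}$ is the error due to AC. For $\mathbf v_{(j)}\ne\mathbf 0$, define $\theta_{(j)}\in[0,\pi/2]$ by

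$$
\cos\theta_{(j)}=\frac{|\mathbf u_1^H\mathbf v_{(j)}|}{\|\mathbf v_{(j)}\|}.
$$

The statement of [1, Prop. 5] is that $\sin\theta_{(M)}\to0$ whenever $\cos\theta_{(0)}\ne0$, $\lambda_1>1$, and

$$
\|\mathbf d_{(M)}\|_\infty=o(B_M),\qquad B_M\triangleq\frac1{M+1}\Big(\frac{\lambda_1}{\mu}\Big)^M,\qquad \mu\triangleq\max\{\lambda_2,1\}. \tag{2}
$$

The proof in [1] also assumes $\lambda_1>\lambda_2$, and so do we. Without this gap the conclusion fails even in the absence of errors, for instance when $\mathbf R=2\mathbf I$.

These hypotheses are not sufficient. Take

$$
\mathbf R=\begin{bmatrix}2&0\\0&1\end{bmatrix},\qquad
\mathbf v_{(0)}=\begin{bmatrix}1\\1\end{bmatrix},\qquad
\mathbf d_{(1)}=\begin{bmatrix}-2\\0\end{bmatrix},\qquad
\mathbf d_{(j)}=\mathbf 0\quad(j\ge2).
$$

Every hypothesis holds, but $\mathbf v_{(M)}=[0,1]^T$ and $\sin\theta_{(M)}=1$ for all $M\ge1$. The problem is thus to find the condition that must replace $\cos\theta_{(0)}\ne0$, and to prove convergence under it.

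## III. Preliminaries

### A. Average Consensus

An AC routine takes one vector from each node and returns to node $k$ their average plus an error $\mathbf e[k]$. The routine is called ideal if all errors vanish. We assume nothing about how the errors arise; in particular, they may depend on the inputs.

### B. Decentralized Power Method

At iteration $j$, node $k$ supplies $v_{(j-1)}[k]^*\,\mathbf y[k]$ to the AC routine and receives

$$
\mathbf z[k]=\frac1K\sum_{l=1}^K v_{(j-1)}[l]^*\,\mathbf y[l]+\mathbf e_{(j)}[k].
$$

It then sets $v_{(j)}[k]=\frac KN\mathbf z[k]^H\mathbf y[k]$. Since $R_{kl}=\frac1N\mathbf y[l]^H\mathbf y[k]$, we obtain

$$
v_{(j)}[k]=\sum_{l=1}^K R_{kl}\,v_{(j-1)}[l]+\frac KN\,\mathbf e_{(j)}[k]^H\mathbf y[k]. \tag{3}
$$

This is (1), with $d_{(j)}[k]$ equal to the last term. In [1] that term carries the factor $1/N$ instead of $K/N$, which makes no difference to (2).

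## IV. Error Analysis

### A. Convergence

The errors displace the dominant component of the iterate. To record the displacement, define, for $p\ge0$,

$$
a\triangleq\mathbf u_1^H\mathbf v_{(0)},\qquad
c_M\triangleq-\sum_{j=1}^M\lambda_1^{-j}\,\mathbf u_1^H\mathbf d_{(j)},\qquad
\mathcal Z_p\triangleq\Big\{z\in\mathbb C:\ \liminf_{M\to\infty}M^p|z-c_M|=0\Big\}.
$$

For ideal AC we have $\mathcal Z_p=\{0\}$, so $a\notin\mathcal Z_p$ is exactly the condition $\cos\theta_{(0)}\ne0$. The next proposition is the main result.

**Proposition 1.** *Let $\lambda_1>\lambda_2$ and $p\ge0$, and let (1) hold with $\|\mathbf d_{(M)}\|=o(\lambda_1^M/M^p)$.*

*(i) If $a\notin\mathcal Z_p$, then $\mathbf v_{(M)}\neq\mathbf 0$ for large $M$, and $\sin\theta_{(M)}\to0$.*

*(ii) The set $\mathcal Z_p$ has zero area if $p>1/2$. If $c_M\to c$, then $\mathcal Z_p\subseteq\{c\}$.*

*Proof.* Put $\mathbf P=\mathbf I-\mathbf u_1\mathbf u_1^H$, $b_M=\lambda_1^M/M^p$ and $r_M=\|\mathbf P\mathbf v_{(M)}\|/b_M$. We have $\mathbf u_1^H\mathbf R=\lambda_1\mathbf u_1^H$, and $\|\mathbf P\mathbf R\mathbf x\|\le\lambda_2\|\mathbf P\mathbf x\|$ for all $\mathbf x$. Applying $\mathbf u_1^H$ and $\mathbf P$ to (1) therefore gives, for $M\ge2$,

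$$
\mathbf u_1^H\mathbf v_{(M)}=\lambda_1^M(a-c_M),\qquad
r_M\le\frac{\lambda_2b_{M-1}}{b_M}\,r_{M-1}+\frac{\|\mathbf d_{(M)}\|}{b_M}. \tag{4}
$$

The two fractions tend to $\lambda_2/\lambda_1$ and to $0$. Fix $q\in(\lambda_2/\lambda_1,1)$ and $\delta>0$. For large $M$ we get $r_M\le q\,r_{M-1}+(1-q)\delta$, that is, $r_M-\delta\le q(r_{M-1}-\delta)$. Hence $\limsup r_M\le\delta$, and so $r_M\to0$. If $a\notin\mathcal Z_p$, then $M^p|a-c_M|$ is eventually bounded away from zero. Thus $\mathbf v_{(M)}\neq\mathbf 0$ for large $M$, and

$$
\tan\theta_{(M)}=\frac{\|\mathbf P\mathbf v_{(M)}\|}{|\mathbf u_1^H\mathbf v_{(M)}|}=\frac{r_M}{M^p|a-c_M|}\longrightarrow0 .
$$

This proves (i).

For every $m$, the set $\mathcal Z_p$ is covered by the discs with center $c_M$ and radius $M^{-p}$, $M\ge m$. Their areas sum to $\pi\sum_{M\ge m}M^{-2p}$, which tends to $0$ as $m\to\infty$ if $p>1/2$. Finally, every point of $\mathcal Z_p$ is a subsequential limit of $(c_M)$. This proves (ii). ∎

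Since $\|\mathbf d\|\le\sqrt K\|\mathbf d\|_\infty$ and $B_M\le\lambda_1^M/M$, condition (2) implies the hypothesis of Proposition 1 with $p=1$. **Hence the theorem of [1] holds once $a\ne0$ is replaced by $a\notin\mathcal Z_1$, where $\mathcal Z_1$ has zero area.** The assumption $\lambda_1>1$ and the factor $\mu^{-M}$ in (2) are not needed. We add four remarks.

*1)* The denominator in [1, Eq. (54)] equals $|a-c_M|^2$, and the proof there asserts that it has a positive, possibly infinite, limit. Whenever that assertion is true, $a\notin\mathcal Z_0$. Proposition 1 with $p=0$ therefore covers every case in which that step is valid, and it requires only $\|\mathbf d_{(M)}\|=o(\lambda_1^M)$.

*2)* For each fixed error sequence satisfying (2), convergence holds for Lebesgue-almost every $\mathbf v_{(0)}\in\mathbb C^K$. If $\lambda_2>1$, the terms defining $c_M$ decay geometrically, so $c_M$ has a limit $c$. The correction then simply moves the excluded hyperplane from $\mathbf u_1^H\mathbf v_{(0)}=0$ to $\mathbf u_1^H\mathbf v_{(0)}=c$.

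*3)* Part (i) concerns a single trajectory, so it also applies to errors that depend on the iterates. For example, if $\lambda_1>1$ and $\|\mathbf d_{(j)}\|\le D$ for all $j$, then $|c_M|\le D/(\lambda_1-1)$. Every starting vector with $|a|>D/(\lambda_1-1)$ then gives convergence.

*4)* The Rayleigh quotient $\mathbf v_{(M)}^H\mathbf R\mathbf v_{(M)}/\|\mathbf v_{(M)}\|^2$ lies between $\lambda_1\cos^2\theta_{(M)}$ and $\lambda_1$. It therefore converges to $\lambda_1$ under the conditions of part (i).

### B. Optimality of the Correction

We next show that the correction gives up no more than it must. Given (2), the condition $a\notin\mathcal Z_1$ is the weakest sufficient condition that can be stated in terms of $\mathbf v_{(0)}$ and the dominant error components $\mathbf u_1^H\mathbf d_{(j)}$. This result is not used in the convergence proof.

**Proposition 2.** *Let $\lambda_1>\lambda_2$, let $(\mathbf d_{(j)})$ satisfy (2), and suppose that $a\in\mathcal Z_1$. Then there are errors $(\mathbf d'_{(j)})$ satisfying (2), with $\mathbf u_1^H\mathbf d'_{(j)}=\mathbf u_1^H\mathbf d_{(j)}$ for all $j$, whose iterates from the same $\mathbf v_{(0)}$ have angles $\theta'_{(M)}$ with $\limsup\sin\theta'_{(M)}=1$.*

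*Proof.* Put

$$
t_M=\frac{|\mathbf u_1^H\mathbf v_{(M)}|}{B_M}=(M+1)\mu^M|a-c_M|.
$$

We claim that $\liminf t_M=0$. If $\mu=1$, this follows from the definition of $\mathcal Z_1$. If $\mu>1$, then $c_M$ converges, and its limit is $a$ by Proposition 1(ii). The claim then follows from

$$
|a-c_M|\le\sum_{j>M}\lambda_1^{-j}\|\mathbf d_{(j)}\|=o\Big(\frac{\mu^{-M}}{M+1}\Big).
$$

Choose $1\le M_1<M_2<\cdots$ with $t_{M_n}\le n^{-2}$. Set $s_{M_n}=1/n$, and $s_M=1/M$ at all other indices, so that $s_M\to0$. Define $\mathbf v'_{(0)}=\mathbf v_{(0)}$ and, for $M\ge1$,

$$
\mathbf v'_{(M)}=(\mathbf u_1^H\mathbf v_{(M)})\,\mathbf u_1+s_MB_M\,\mathbf u_2,\qquad
\mathbf d'_{(M)}=\mathbf v'_{(M)}-\mathbf R\mathbf v'_{(M-1)}.
$$

The dominant components of the iterates, and hence of the errors, are unchanged. For $M\ge2$,

$$
\mathbf d'_{(M)}=(\mathbf u_1^H\mathbf d_{(M)})\,\mathbf u_1+(s_MB_M-\lambda_2s_{M-1}B_{M-1})\,\mathbf u_2 .
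$$

This is $o(B_M)$, because $B_{M-1}/B_M$ is bounded. Finally, $\cos\theta'_{(M_n)}\le t_{M_n}/s_{M_n}\le1/n$. ∎

## V. Application to Linear Consensus

The almost-everywhere statement in Remark 2 holds the errors fixed while the starting vector varies. When the errors depend on the iterates, $\mathcal Z_1$ moves with $\mathbf v_{(0)}$, and the condition $a\notin\mathcal Z_1$ has to be checked. A random starting vector is then no substitute for it, as we now show.

Suppose that each AC call consists of one multiplication by a real weight matrix $\mathbf W$. The calculation leading to (3) gives

$$
\mathbf v_{(j)}=\mathbf A\mathbf v_{(j-1)},\qquad \mathbf A=K\,\mathbf W\odot\mathbf R,
$$

where $\odot$ is the element-wise product. This identity appears in [7, Eq. (23)].

**Proposition 3.** *Let $K=2$, $N=1$, and*

$$
\mathbf Y=\begin{bmatrix}2\\1\end{bmatrix},\qquad
\mathbf W=\frac14\begin{bmatrix}1&3\\3&1\end{bmatrix}.
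$$

*Then $\mathbf W$ is a valid consensus matrix, in that $\mathbf W^t\to\frac12\mathbf 1\mathbf 1^T$ with $\mathbf 1=[1,1]^T$. For every $\mathbf v_{(0)}\neq\mathbf 0$, condition (2) holds, yet $\sin\theta_{(M)}$ does not tend to $0$.*

*Proof.* The symmetric matrix $\mathbf W$ fixes $\mathbf 1$ and its other eigenvalue is $-1/2$, which gives the first claim. Moreover,

$$
\mathbf R=\begin{bmatrix}4&2\\2&1\end{bmatrix},\qquad
\mathbf A=\begin{bmatrix}2&3\\3&1/2\end{bmatrix},\qquad
\lambda_1=5,\quad\lambda_2=0,\quad\mathbf u_1=\frac1{\sqrt5}\begin{bmatrix}2\\1\end{bmatrix}.
$$

The Frobenius norm of $\mathbf A$ is $\sqrt{89}/2<5$. Hence

$$
\mathbf d_{(M)}=(\mathbf A-\mathbf R)\mathbf A^{M-1}\mathbf v_{(0)}=o\big(5^M/(M+1)\big),
$$

which is (2). Since $\mathbf A$ is invertible, no iterate vanishes.

Suppose that $\sin\theta_{(M)}\to0$. Along a subsequence, $\mathbf v_{(M)}/\|\mathbf v_{(M)}\|\to\omega\mathbf u_1$ with $|\omega|=1$. Along the same subsequence,

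$$
\frac{\mathbf v_{(M+1)}}{\|\mathbf v_{(M)}\|}\longrightarrow\omega\mathbf A\mathbf u_1=\frac{\omega}{\sqrt5}\begin{bmatrix}7\\13/2\end{bmatrix}.
$$

This limit is nonzero and not parallel to $\mathbf u_1$, contradicting $\sin\theta_{(M+1)}\to0$. ∎

## VI. Conclusion

We have reduced the convergence of the DPM to the two scalar relations in (4). The proof needs no eigenbasis expansion of the errors, no power series and no case distinction, and it admits larger errors than [1]. The one change to the original theorem that is not a relaxation is the condition on the starting vector. That change is unavoidable, and it is optimal in the sense of Proposition 2.
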